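# Cut and Traveling Salesman Polytopes Are Not Affine Images of Small Box-TDI Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Submodular flow polyhedra, polymatroid intersections and lattice polyhedra are all box-totally dual integral (box-TDI). Such polyhedra may have exponentially many facets, given by arbitrary oracles, so lower bounds on extension complexity do not limit what they can express. We show that, for an absolute constant $c>0$, a box-TDI polyhedron that maps affinely onto the cut polytope or the traveling salesman polytope of $K_n$ has at least $2^{n^c}$ variables when $n$ is large. The number of constraints and the affine map are unrestricted. For integral polyhedra and integer maps the bound becomes $2^{\Omega(n)}$, which is optimal up to the constant in the exponent. For integral polyhedra in the nonnegative orthant and nonnegative integer maps, the bound $2^{\Omega(n)}$ also holds for the perfect matching polytope. The main proof combines rounding in tangent cones with a consequence of Seymour's decomposition of regular matroids.

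## 1 Introduction

A standard way to obtain a min-max theorem for a discrete optimization problem is to reduce it to a linear program

$$\max\{w^Ty \mid Ay\le f\}$$

from a class whose integrality is already known. Such classes include the submodular flows of Edmonds and Giles [7] and the lattice polyhedra of Gröflin and Hoffman [14]. Schrijver [22] compared many of these models by reducing one to another. Fujishige and Peis [10], looking for totally dual integral (TDI) models that are as general as possible and still have usable combinatorial structure, reduced lattice polyhedra of modular characteristic to submodular flows.

This raises the question of how far such models can reach. Total dual integrality alone is no restriction, since every rational polyhedron has a TDI description [23]. But the models above share a stronger property: they remain TDI when bounds on the variables are added. Could some model with this property, after a polynomial increase in the number of variables, express every $\{0,1\}$-polytope? The conjecture $\mathrm P\ne\mathrm{NP}$ does not exclude this, because the right-hand side $f$ is an oracle and need not be efficiently computable. We prove that the answer is no.

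### 1.1 Box-TDI polyhedra

**Definition 1** A rational system $Ay\le f$ is *box-TDI* if $Ay\le f,\ c\le y\le d$ is TDI for all rational bounds $c,d$, each of which may be absent. A polyhedron is *box-TDI* if it has such a description. A polyhedron $Q\subseteq\mathbb R^m$ is an *extension* of a polytope $P$ if $P=\pi(Q)$ for an affine map $\pi$ with real coefficients.

If $Q$ is an extension of $P$, then every linear objective over $P$ translates linearly into an objective over $Q$ with the same optimum, up to an additive constant. We measure $Q$ only by the number $m$ of its variables. Besides the models above, the box-TDI polyhedra include all polyhedra with a totally unimodular constraint matrix.

A linear space is *regular* if it is spanned by the rows of a totally unimodular matrix. A polyhedron is *box-integer* if its intersection with every box with integer bounds is integral. Chervet, Grappe and Robert characterized box-TDI polyhedra geometrically.

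**Theorem 1 ([5])** *A rational polyhedron is box-TDI if and only if the linear space parallel to each of its nonempty faces is regular. A rational polyhedral cone is box-TDI if and only if it is box-integer.*

Ding, Tan and Zang [6] determined when a matching polytope is itself box-TDI. Results of this kind do not carry over to extensions, since every polytope is an affine image of a simplex. Exponential lower bounds on the number of *facets* of an extension are known for the cut and traveling salesman polytopes [8] and for the matching polytope [21]. The last bound was recently extended to semidefinite lifts [18]. These bounds do not apply here either, since matroid polytopes are box-TDI and can themselves have exponential extension complexity [20].

The closest earlier work that we know is by Fiorini and Pashkovich [9]. They proved exponential lower bounds for extensions by uncapacitated network flows, and proposed to study the expressive power of richer tools such as polymatroid intersection.

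**Our contribution.** We prove a lower bound for all box-TDI polyhedra at once. Theorem 2 bounds the size of a sufficiently cover-free set family whose convex hull has a box-TDI extension in $\mathbb R^m$. It follows that every box-TDI extension of the cut or traveling salesman polytope of $K_n$ has $2^{n^{\Omega(1)}}$ variables (Theorem 3). In particular, this holds for every lattice polyhedron covered by the Gröflin–Hoffman theorem, whether or not its lattice is distributive. Shorter arguments give the optimal order $2^{\Omega(n)}$ for integral polyhedra and integer maps (Theorem 4).

Our results have two limitations. First, the extension itself must be box-TDI, so arbitrary linear side constraints may not be added to it. Second, for the perfect matching polytope we obtain a lower bound only for integral polyhedra in the nonnegative orthant and nonnegative integer maps (Theorem 5).

## 2 Preliminaries and Definitions

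We write $T+i$ for $T\cup\{i\}$ and $T-i$ for $T\setminus\{i\}$. The restriction of a vector $y$ to a coordinate set $S$ is $y|_S$, and the projection of a space $L$ is $L|_S$. We identify $\mathbb R^X$ with the vectors supported in $X$. When an affine map is applied to a direction, we mean its linear part. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy, with natural logarithms.

*Tangent cones and rounding.* Let $G\subseteq G'$ be nonempty faces of a box-TDI polyhedron $Q$, and let $y_G$ lie in the relative interior of $G$. Let $K(G,G')$ be the cone generated by $G'-y_G$. Its lineality space is the space parallel to $G$, and each of its faces is parallel to a face of $Q$. Theorem 1 shows that faces of $Q$ are box-TDI, and that these cones have the following *rounding property*:

> Every $y\in K(G,G')$ is a convex combination of integer points $\xi\in K(G,G')$ with $\lfloor y\rfloor\le\xi\le\lceil y\rceil$.

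We call these points *roundings* of $y$. They agree with $y$ in its integer coordinates. Taking $G=G'$, we see that if $F$ is parallel to a face and $L=F\cap\mathbb R^X$, then

$$\text{every integer vector of }L|_S\text{ is the restriction of an integer vector of }L.\tag{1}$$

A box-TDI polyhedron can be described by inequalities with coefficients in $\{0,\pm1\}$ [23, Section 22.4]. Adding at most $m$ of them shows that every nonempty face is the set of minimizers of an integer objective with entries at most $m$ in absolute value.

*The matroid of a linear space.* A space $L\subseteq\mathbb R^X$ defines a matroid on $X$ with rank function $r(S)=\dim L|_S$. We call the vectors of $\mathbb R^X$ orthogonal to $L$ the *dependencies* of $L$. The matroid is regular if $L$ is regular. Regularity is preserved by intersecting with a coordinate subspace. A set $S$ *separates* a vector $\gamma$ from $L$ if $\gamma|_S\notin L|_S$, that is, if some dependency supported in $S$ is not orthogonal to $\gamma$.

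*Cover-free families.* A family $\mathcal C=\{c_i\}$ of subsets of $\{1,\dots,n\}$ is *$k$-cover-free* if no member is contained in the union of $k$ or fewer other members [16]. We identify sets with their incidence vectors and refer to members by their indices. For a set $T$ of members, put $U(T)=\bigcup_{i\in T}c_i$. If $1\le|T|\le k$, then the convex hull of $T$ is the face of $\operatorname{conv}\mathcal C$ given by $x_e=0$ for all $e\notin U(T)$.

## 3 Cover-free families and box-TDI polyhedra

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\mathcal C$ be a $k$-cover-free family on $n$ points whose convex hull has a box-TDI extension in $\mathbb R^m$, and put $\ell=\lceil\log_2(m+n)\rceil$. If $k\ge C\ell^5$, then $|\mathcal C|\le 2^{C\ell^9}$.*

The proof represents each member by an integer direction in the extension, with an integer height. We repeatedly pass to the tangent cone along the face spanned by a few members. Each time, for a large subfamily, either the set of coordinates in use or the heights shrink by a constant factor. This can happen only $O(\ell)$ times.

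Throughout this section, $\pi(Q)=\operatorname{conv}\mathcal C$ and $g=2\ell+6$.

### 3.1 Short dependencies in regular spaces

The first lemma lets us discard coordinates. It is related to the fact that regular codes are not asymptotically good, which Kashyap [15] also derived from Seymour's theorem.

**Lemma 1** *Let $L\subseteq\mathbb R^X$ be regular, with $|X|\le m$. There is a set $X'\subseteq X$ with $|X'|\ge|X|/8$ such that every dependency supported in $X'$ is a linear combination of dependencies with at most $g$ nonzero entries.*

*Proof* Call a matroid *basic* if it is graphic, cographic or isomorphic to $R_{10}$. By Seymour's theorem [24], a regular matroid that is not basic is a 1-, 2- or 3-sum of two smaller regular matroids. We first prove a claim about binary representations.

*Claim.* Let $A$ be a set of nonzero binary vectors representing a regular matroid. Let $W$ be a subspace of dimension at most two whose nonzero vectors belong to $A$. Then there is a random set $Y\subseteq A$ such that:

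- $\operatorname{span}Y\cap W=\{0\}$;
- $Y$ is a direct sum of restrictions of basic matroids;
- each vector of $A\setminus W$ belongs to $Y$ with probability at least $1/4$.

We use induction on $|A|$. If $A$ is basic, intersect it with a uniformly random complement of $W$ in $\operatorname{span}A$. A vector outside $W$ lies in this complement with probability $1/|W|\ge1/4$.

Otherwise, glue representations of the two summands along their common elements. This gives regular sets $A_1,A_2$, both smaller than $A$, with $A\subseteq A_1\cup A_2$. Their spans meet in a space $W'$ of dimension at most two, whose nonzero vectors belong to both sets.

We may assume that $W\setminus\{0\}\subseteq A_1$. Indeed, if $\dim W=2$, then two of its three nonzero vectors lie in the same set, say $A_1$. The third lies in $\operatorname{span}A_1$, and therefore in $A_1$ or in $W'\setminus\{0\}\subseteq A_1$.

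Let $Y_1$ and $Y_2$ be given by induction for $(A_1,W)$ and $(A_2,W')$. The span of $Y_2$ meets the span of $A_1$ only in $0$. Hence $Y=(Y_1\cup Y_2)\cap A$ proves the claim.

Apply the claim with $W=\{0\}$ to the simplification of the matroid of $L$, and restore parallel elements and loops. We obtain a subset of at least $|X|/4$ elements that is a direct sum of matroids, each graphic, cographic or of rank at most five. It suffices to keep half of the elements of each summand so that the conclusion holds within that summand. Real representations of a regular matroid are unique up to row operations and column scaling [4], so we may use the standard ones.

If the rank is at most five, keep everything, since all circuits have at most six elements.

For a graphic summand we use ball growing [3]. Grow a ball around a vertex until it has at least as many inner edges as leaving edges. Keep its inner edges, delete the ball, and repeat. The number of inner edges more than doubles at each step of the growth, so every radius is at most $\ell+1$. We keep at least half of the edges. The circulations on the kept edges are generated by fundamental cycles of breadth-first trees, which have length at most $2\ell+3$.

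For a cographic summand, the dependencies are the potential differences on a graph with edge set $E$. Call two vertices equivalent if no cut with at most three edges separates them. The constant vector $1/4$ is feasible for the cut relaxation of the problem of connecting each equivalence class by a forest. This relaxation has integrality gap at most two [12], so there is such a forest with at most $|E|/2$ edges. Keep the edges outside it.

A dependency supported on the kept edges comes from a potential that is constant on each class. Consider a Gomory–Hu tree [13]. The classes are the components left after deleting the tree edges of value at most three. So the potential is a linear combination of a constant and the indicator vectors of the shores of these tree edges. Each of these gives a dependency with at most three nonzero entries. ∎

### 3.2 Representatives and heights

All sets of members considered below have at most $k$ elements. For a nonempty set $T$, let $Q_T$ be the face of $Q$ that maps onto the convex hull of $T$, and let $F_T$ be the space parallel to it. For disjoint sets $R\ne\emptyset$ and $T$, put

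$$K_{R,T}=K(Q_R,Q_{R\cup T}).$$

This cone has lineality space $F_R$, and it is contained in $K_{R',T'}$ whenever $R\subseteq R'$ and $R\cup T\subseteq R'\cup T'$.

Write $\xi\in K_{R,T}$ as a positive multiple of $y-y_{Q_R}$ with $y\in Q_{R\cup T}$. We say that $j\in T$ *occurs* in $\xi$ if $c_j$ has a positive coefficient in the convex combination $\pi(y)$. Equivalently, $(\pi\xi)_e>0$ for the points $e$ of the nonempty set $c_j\setminus U((R\cup T)-j)$. If no member of $T-j$ occurs, then $\xi\in F_{R+j}$.

For each point $e$ that is missed by some member, fix an integer vector $a_e$ with $\|a_e\|_\infty\le m$ whose minimizers over $Q$ are exactly the $y$ with $\pi(y)_e=0$. Define the *height*

$$h_R(\xi)=\sum_{e\notin U(R)}a_e^T\xi .$$

Each term vanishes on $F_R$ and is nonnegative on $K_{R,T}$. On this cone it is positive exactly when $(\pi\xi)_e>0$. The heights depend on $\pi$ only through the faces it defines, which is why the coefficients of $\pi$ will not matter.

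An *$R$-representative* of a member $i\notin R$ is an integer vector of $K_{R,\{i\}}$ in which $i$ occurs. Its height is a positive integer. If $R\subseteq R'$ and $i\notin R'$, then it is also an $R'$-representative, and its height does not increase. Adding an integer vector of $F_{R'}$ then gives another $R'$-representative of the same height.

**Lemma 2** *Let $T\ne\emptyset$, and let $\xi\in K_{R,T}$ be an integer vector that lies in none of the spaces $F_{R+j}$, $j\in T$. Then, for some $j\in T$, the vector $\xi$ is an $((R\cup T)-j)$-representative of $j$ of height at most $h_R(\xi)/2$.*

*Proof* At least two members $j\in T$ occur in $\xi$. For each of them, $\xi$ is an $((R\cup T)-j)$-representative. Its height is the sum of $a_e^T\xi$ over $e\in c_j\setminus U((R\cup T)-j)$. These sets are disjoint from each other and from $U(R)$, so one of the heights is at most $h_R(\xi)/2$. ∎

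### 3.3 A dichotomy

Fix a coordinate set $X$. Put $L_T=F_T\cap\mathbb R^X$, and let $\mathcal S$ be the family of subsets of $X$ with at most $g$ elements. We use the parameters

$$\delta=\tfrac1{20},\qquad \Lambda=(g+1)\ln(2m+1),\qquad \lambda=\delta^2/\Lambda,\qquad t=20g+2,$$

$$\tau=20gt,\qquad \kappa=\tau\lceil20(\Lambda+1)\rceil,\qquad N_0=\lceil2\kappa\exp(20(\Lambda/\lambda+1))\rceil .$$

Then $(2m+1)|\mathcal S|\le e^\Lambda$, $\kappa=O(\ell^4)$ and $\ln N_0=O(\ell^4)$.

**Lemma 3** *Let $R\ne\emptyset$ with $|R|+\kappa+1\le k$, and let $J$ be a set of $N_0$ members outside $R$. Suppose that each $i\in J$ has an $R$-representative $\gamma_i\in\mathbb R^X$ of height at most $h$. Then there are $i\in J$ and $T\subseteq J-i$ with $|T|=\kappa$ such that one of the following holds:*

*(a) no set in $\mathcal S$ separates $\gamma_i$ from $L_{R\cup T}$;*

*(b) $i$ has an $(R\cup T)$-representative in $\mathbb R^X$ of height at most $3h/4$.*

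*Proof* Both alternatives persist when $T$ is enlarged within $J-i$, so it is enough to find $T$ with $|T|\le\kappa$. Assume that (a) never holds. We will find three representatives and three coordinates in the pattern $011,101,110$, up to signs and magnitudes, and then round half of their sum.

*Step 1: robust separating sets.* For each $i\in J$ there is a distribution $\mu_i$ on $\mathcal S$ such that

$$\Pr_{S\sim\mu_i}[S\text{ separates }\gamma_i\text{ from }L_{R\cup T}]\ge1-\delta\quad\text{for all }T\subseteq J-i,\ |T|\le\tau.\tag{2}$$

Otherwise, the minimax theorem gives a distribution on these sets $T$ against which every $S$ separates with probability less than $1-\delta$. Let $T^*$ be the union of $\lceil20(\Lambda+1)\rceil$ independent samples. A fixed $S$ separates $\gamma_i$ from $L_{R\cup T^*}$ with probability at most $e^{-\Lambda-1}$. By the union bound, some outcome satisfies (a).

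*Step 2: removing correlations.* This step is a variant of correlation rounding [19]. For a distribution $p$ on $J$, put $\nu_p=\sum_ip_i\mu_i$. Let $p_0$ be the uniform distribution, and choose $p$ to minimize

$$H(\nu_p)+\lambda D(p\|p_0).$$

Write $\nu=\nu_p$. Suppose that $i\sim p$, that $S\sim\mu_i$, and that a random variable $Y$ is conditionally independent of $S$ given $i$. Replacing $p$ by its posterior given $Y$ changes the objective, on average, by $-I(S;Y)+\lambda I(i;Y)$. Minimality gives

$$I(S;Y)\le\lambda H(Y).\tag{3}$$

Comparison with $p_0$ gives $D(p\|p_0)\le\Lambda/\lambda$. Every $T\subseteq J$ satisfies $p(T)\ln(1/p_0(T))\le D(p\|p_0)+\ln2$. By the choice of $N_0$,

$$p(T)\le\delta\quad\text{whenever }|T|\le\tau.\tag{4}$$

*Step 3: stabilizing the projections.* Let $W$ be the union of $t$ independent samples from $\nu$. Start with $T_0=\emptyset$. As long as some member of $J$ increases $\mathbb E\dim L_{R\cup T_0}|_W$ by at least $\delta$, add it to $T_0$. This expectation is at most $gt$, so the process ends with $|T_0|\le\tau$. Put $R_0=R\cup T_0$ and $L=L_{R_0}$. Then

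$$\Pr\big[L_{R_0+j}|_W\ne L|_W\big]\le\delta\quad\text{for every }j\in J.\tag{5}$$

The same bound holds for a union of fewer samples.

*Step 4: making samples independent in the matroid.* Let $r$ be the rank function of $L$. Let $d_s$ be the expected increase in rank when one more sample from $\nu$ is added to a union of $s$ samples. Submodularity gives $g\ge d_0\ge d_1\ge\dots\ge0$. Therefore

$$\sum_{s=0}^{t-3}(2d_s-d_{s+1}-d_{s+2})\le3g,$$

and we can fix $s\le t-3$ whose term is at most $3\delta$. Let $Z$ be a union of $s$ independent samples from $\nu$, and let $S_1,S_2,S_3$ be three further ones. With probability at least $1-3\delta$,

$$r(Z\cup S_1\cup S_2\cup S_3)-r(Z)=\sum_{a=1}^3\big(r(Z\cup S_a)-r(Z)\big).\tag{6}$$

Indeed, the right side minus the left side is a nonnegative integer with expectation $2d_s-d_{s+1}-d_{s+2}$.

*Step 5: choosing three members.* For each $Z$ fix a basis $B(Z)$ of $Z$ in the matroid of $L$. For each $S$, extend it to a basis $B(Z,S)$ of $Z\cup S$. Subtract from $\gamma_i$ a vector of $L$ that agrees with it on $B(Z,S)$. The restriction of the result to $Z\cup S$ does not depend on the vector chosen, and we call it the *residual*. It is nonzero if $S$ separates $\gamma_i$ from $L$.

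Given $Z$, define the *label* of $(i,S)$ to be $(S,u,\varepsilon)$, where $u$ is the first nonzero coordinate of the residual and $\varepsilon$ is its sign. If the residual is zero, the label is $(S,0)$. There are at most $e^\Lambda$ labels.

Now perform the following experiment. Draw $Z$ as in Step 4. Independently, draw $i\sim p$ and then three independent sets $S_1,S_2,S_3\sim\mu_i$. Let $Y_a$ be the label of $(i,S_a)$. For $\{a,b,c\}=\{1,2,3\}$, draw $j_a$ afresh from the conditional distribution of $i$ given $(Z,Y_b,Y_c)$. Then $(j_a,S_b)$ has label $Y_b$, and $(j_a,S_c)$ has label $Y_c$.

With positive probability, all of the following hold:

1. each $Y_a$ has the form $(S_a,u_a,\varepsilon_a)$;
2. equation (6) holds;
3. $L_{R_0+j_a}|_{Z\cup S_a}=L|_{Z\cup S_a}$ for $a=1,2,3$.

By (2) and (4), the first condition fails with probability at most $4\delta$.

By (3), the relative entropy of $(S_1,S_2,S_3)$ with respect to $\nu^3$ is

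$$I(S_2;S_1)+I(S_3;S_1,S_2)\le3\delta^2.$$

By Pinsker's inequality, the total variation distance is at most $2\delta$. As $Z$ is independent of the triple, the second condition fails with probability at most $5\delta$.

For the third condition, apply (3) for each fixed $Z$. Since $Z$ is independent of $S_a$, we get

$$I(S_a;Z,j_a)\le I(S_a;Y_b,Y_c\mid Z)\le2\delta^2 .$$

The pair $(Z,j_a)$ has the same law as $(Z,i)$, so $Z$ and $j_a$ are independent. Hence $(j_a,Z,S_a)$ is within total variation distance $\delta$ of the product of its three marginals. By (5), the third condition fails with probability at most $2\delta$ for each $a$.

The total failure probability is at most $15\delta<1$. Fix an outcome in which all three conditions hold.

*Step 6: rounding.* By (6), the set $B=\bigcup_aB(Z,S_a)$ is independent in the matroid of $L$. By (1), we can subtract an integer vector of $L$ from $\gamma_{j_a}$ to obtain an integer vector $\gamma'_a\in L_{R_0+j_a}$ that vanishes on $B$. For $b\ne a$, its restriction to $Z\cup S_b$ is the residual of $(j_a,S_b)$. Consequently,

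$$\varepsilon_b\,\gamma'_a(u_b)\ge1\qquad(b\ne a).\tag{7}$$

On the other hand, condition 3 shows that

$$\text{every vector of }L_{R_0+j_a}\text{ that vanishes on }B\text{ vanishes at }u_a.\tag{8}$$

By (7) and (8), the members $j_1,j_2,j_3$ are distinct and lie outside $R_0$. So $\gamma'_a$ is an $R_0$-representative of $j_a$ of height at most $h$.

Put $y=\frac12(\gamma'_1+\gamma'_2+\gamma'_3)$. This vector lies in $K_{R_0,\{j_1,j_2,j_3\}}\cap\mathbb R^X$, vanishes on $B$, and satisfies $\varepsilon_ay(u_a)\ge1$ for every $a$. Some rounding $\xi$ of $y$ has $h_{R_0}(\xi)\le3h/2$. It is supported in $X$, vanishes on $B$, and is nonzero at $u_1,u_2,u_3$. By (8), it lies in none of the spaces $F_{R_0+j_a}$. Lemma 2 now gives (b), with $|T|\le\tau+2\le\kappa$. ∎

### 3.4 Proof of Theorem 2

We maintain a nonempty set $R$ of members, a coordinate set $X$, a number $h$, and a set $J$ of members outside $R$. Each $i\in J$ has an $R$-representative $\gamma_i\in\mathbb R^X$ of height at most $h$.

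Initially, $R$ is one member, $J$ consists of all the others, $X$ is the set of all coordinates, and $h=nm^2$. To find $\gamma_i$, scale a vector of $K_{R,\{i\}}$ of positive height into $[-1,1]^m$ and take a rounding of positive height.

Suppose that $N=|J|\ge N_0$. By Lemma 3, every $N_0$-subset of $J$ contains a pair $(T,i)$ satisfying (a) or (b). Double counting gives at least $\binom N{\kappa+1}/\binom{N_0}{\kappa+1}$ such pairs. Hence some $T$ occurs with at least

$$\frac{N-\kappa}{(\kappa+1)\binom{N_0}{\kappa+1}}\ge\frac{N}{2N_0^{\kappa+1}}$$

members $i$. At least half of them satisfy the same alternative. Replace $J$ by these members and $R$ by $R\cup T$.

In case (b), take the new representatives and replace $h$ by $3h/4$.

In case (a), apply Lemma 1 to $L_R$, for the new $R$. Every $\gamma_i$ is orthogonal to all dependencies with at most $g$ nonzero entries, and hence to all dependencies supported in $X'$. Thus $\gamma_i|_{X'}\in L_R|_{X'}$. By (1), we can subtract an integer vector of $L_R$ so that $\gamma_i$ vanishes on $X'$. Replace $X$ by $X\setminus X'$, which has at most $7|X|/8$ elements.

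Representatives are nonzero and have height at least one. So there are only $O(\ell)$ iterations before $|J|<N_0$. Throughout, $|R|+\kappa+1=O(\ell^5)$, which is at most $k$ if $C$ is large enough. Each iteration divides $|J|$ by at most $4N_0^{\kappa+1}=2^{O(\ell^8)}$. Therefore $|\mathcal C|\le2^{O(\ell^9)}$. ∎

## 4 Cuts, tours and matchings

Let $\mathrm{CUT}_n$ and $\mathrm{TSP}_n$ be the convex hulls of the cuts and of the Hamiltonian cycles of $K_n$. The next lemma is a routine combination of known constructions. Large neighborly faces of the cut polytope were found by Maksimenko [17].

**Lemma 4** *There is a constant $C'$ such that the following holds for all integers $k,r\ge2$ and $n\ge k^{C'}r$. Each of $\mathrm{CUT}_n$ and $\mathrm{TSP}_n$ has a face with a coordinate projection equal to $\operatorname{conv}\mathcal C$, where $\mathcal C$ is a $k$-cover-free family with at least $2^r$ members on at most $n$ points.*

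*Proof* By Gallager's theorem [11], there is a binary linear code of length $b=O(r)$ and dimension at least $r$ that is defined by $O(r)$ parity checks of bounded weight and has relative distance at least an absolute constant $\delta_0>0$.

Choose $w=O(\log k)$ with $(1-\delta_0)^w\le1/(2k)$. Draw $6kb$ independent *windows*, each a sequence of $w$ independent uniform positions. By the Chernoff bound, a fixed nonzero codeword vanishes on $6b$ or more windows with probability at most $e^{-b}$. So we can fix the windows such that any two codewords agree on fewer than $6b$ of them.

Associate with each codeword the set of the $6kb$ pairs consisting of a window and the pattern that the codeword shows on it. These sets form a $k$-cover-free family on $k^{O(1)}r$ points. A Boolean circuit of size $k^{O(1)}r$ checks that its input is a codeword followed by the incidence vector of the associated set.

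It remains to express the accepted inputs of a circuit of size $s$ as a coordinate projection of a face, for all $n$ exceeding a constant multiple of $s$.

For cuts, fix a root vertex and introduce one vertex $v$ for each input and gate. Let $z_v$ indicate whether the edge from $v$ to the root is cut. Quadratic polynomials in $z$ are affine functions of the cut vector. The polynomials $3z_w+z_uz_v-2z_uz_w-2z_vz_w$ and $(z_u+z_w-1)^2$ are nonnegative on $\{0,1\}$-vectors. They vanish exactly when $z_w=z_u\wedge z_v$ and $z_w=\neg z_u$, respectively. Requiring these equations at all gates, and the value one at the output, defines the face.

For tours, convert the circuit to a 3-CNF formula of length $O(s)$ and apply the standard reduction to Hamiltonian cycles, as in [8]. It gives a graph on $O(s)$ vertices with a designated edge for each variable. The restrictions of its Hamiltonian cycles to these edges are exactly the satisfying assignments. Subdivide an edge used by all Hamiltonian cycles to reach $n$ vertices, and take the face of $\mathrm{TSP}_n$ on which all non-edges are zero. ∎

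**Theorem 3** *There is a constant $c>0$ such that, for all sufficiently large $n$, every box-TDI extension of $\mathrm{CUT}_n$ or $\mathrm{TSP}_n$ has at least $2^{n^c}$ variables.*

*Proof* Suppose that there is an extension in $\mathbb R^m$. Put $\ell=\lceil\log_2(m+n)\rceil$, $k=\lceil C\ell^5\rceil$ and $r=\lceil C\ell^9\rceil+1$. If $n\ge k^{C'}r$, then a face of the extension maps onto the convex hull of the family in Lemma 4. That face is box-TDI, contradicting Theorem 2. Hence $n\le\ell^{O(1)}$, which gives the claim. ∎

### 4.1 Integer maps

When integer points map to integer points, a single rounding argument suffices. It is in the spirit of Anstee's bound for $\{0,1\}$-matrices without triangles [2].

**Theorem 4** *Let $Q\subseteq\mathbb R^m$ be an integral box-TDI polyhedron, and let $\pi$ be an affine map with integer linear part. If $\pi(Q)=\operatorname{conv}\mathcal C$ for a $6$-cover-free family $\mathcal C$, then $|\mathcal C|\le(2m+1)^4+1$. If $\pi(Q)$ is $\mathrm{CUT}_n$ or $\mathrm{TSP}_n$, then $m\ge2^{\Omega(n)}$.*

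*Proof* The second statement follows from the first and Lemma 4 with $k=6$.

Use the notation of Section 3.2, with $R$ consisting of one member $c_0$. Fix a basis $B$ of the matroid of $F_R$, and consider only vectors that vanish on $B$. If $\xi\in K_{R,T}$ is an integer vector and $|T|\le5$, then

$$\pi\xi=\sum_{j\in T}\alpha_j(c_j-c_0).$$

Each $\alpha_j$ is a nonnegative integer, since it is a coordinate of $\pi\xi$. Call $\sum_j\alpha_j$ the *degree* of $\xi$. Degree zero means $\xi\in F_R$, and hence $\xi=0$.

Let $\Gamma_i$ be the set of integer vectors of degree one in $K_{R,\{i\}}$. It is nonempty: take the difference of integer points of $Q_{\{i\}}$ and $Q_R$, and use (1) to make it vanish on $B$. Its vectors have entries in $\{0,\pm1\}$. For if $\xi\in\Gamma_i$ had a larger entry, all roundings of $\xi/2$ would be nonzero, although their average degree is $1/2$. Identify each such vector with its support, with signs attached.

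Remove the members other than $c_0$ one at a time. At each step, choose a vector $\xi$ of largest support from the sets $\Gamma_i$ of the members still present, and remove its member. Then $\xi$ is contained in no vector of a remaining member. Let $W\subseteq\xi$ be a minimal signed set with this property.

We claim that $|W|\le4$. Otherwise, choose five elements $w_a\in W$ and vectors $\xi_a\supseteq W-w_a$ of remaining members. The vector $y=\frac13\sum_a\xi_a$ has value at least $(4-1)/3=1$, with the correct sign, at every element of $W$. Its degree is $5/3$, so some rounding has degree at most one. This rounding is nonzero and contains $W$. Hence it belongs to $\Gamma_j$ for one of the remaining members $j$, a contradiction.

The sets $W$ from different steps are distinct, since a later one is contained in a vector of a member that remained at the earlier step. There are at most $(2m+1)^4$ such sets. ∎

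The order $2^{\Omega(n)}$ is optimal. The cut polytope is an integer image of a simplex with $2^{n-1}$ vertices. Dynamic programming over subsets represents $\mathrm{TSP}_n$ by a flow polytope with $O(n^22^n)$ arcs [9].

We finish with the perfect matching polytope. Here we restrict attention to reductions in which each edge variable is a sum of nonnegative variables of the model.

**Theorem 5** *Let $n$ be even, let $Q\subseteq\mathbb R^m_+$ be an integral box-TDI polyhedron, and let $\pi$ be a nonnegative integer matrix. If $\pi(Q)$ is the perfect matching polytope of $K_n$, then $m\ge(4/3)^{n/2}n^{-O(1)}$.*

*Proof* For each perfect matching $M$, choose an integer point $y^M\in Q$ mapping to its incidence vector. Say that a coordinate $v$ *feeds* an edge $e$ if $\pi_{ev}>0$. If $e\in M$, then exactly one coordinate feeding $e$ is positive in $y^M$, and $y^M_v=\pi_{ev}=1$ for it. If $e\notin M$, none is positive.

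Let $G_v$ be the union of the matchings $M$ with $y^M_v>0$. Call $v$ *sparse* if $G_v$ contains at most three quarters of the edges of $K_n$. A graph with positive degrees $d_a$ has at most $\prod_a(d_a!)^{1/(2d_a)}$ perfect matchings [1]. By Stirling's formula and the inequality of arithmetic and geometric means, a sparse coordinate is positive for at most a fraction $(3/4)^{n/2}n^{O(1)}$ of all perfect matchings. So if the claimed bound fails, then some $y^{M_0}$ has no positive sparse coordinate.

Choose three vertices $a_1,a_2,a_3$ independently and uniformly. Let $e_s$ be the edge of $M_0$ at $a_s$, and let $v_s$ be the positive coordinate of $y^{M_0}$ feeding it. With probability at least $1/4-O(1/n)$, the edges $e_s$ are distinct and, for each $s$, the edge joining the other two chosen vertices lies in $G_{v_s}$. Fix such a choice, and put $S=\{a_1,a_2,a_3\}$.

For each $s$ there is a matching $M_s$ with $y^{M_s}_{v_s}>0$ that contains this joining edge. It also contains $e_s$, which is therefore its only edge leaving $S$. Hence the points $y^{M_0},\dots,y^{M_3}$ have the values

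$$(1,1,1),\quad(1,0,0),\quad(0,1,0),\quad(0,0,1)$$

on $(v_1,v_2,v_3)$. All four vanish on every other coordinate that feeds an edge leaving $S$.

The vector $\frac12(y^{M_0}+y^{M_1}-y^{M_2}-y^{M_3})$ is parallel to $Q$ and has the values $(1,0,0)$ on these three coordinates. Let $\xi$ be one of its roundings in the space parallel to $Q$. Then $\pi\xi$ is an integer edge vector whose sum at every vertex is zero, and whose sum over the edges leaving $S$ is one. Adding the vertex sums over $S$ gives $0=1+2\sum_{e\subseteq S}(\pi\xi)_e$, which is impossible. ∎

It remains open whether the perfect matching polytope has a box-TDI extension with polynomially many variables when arbitrary affine maps are allowed.
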